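# A determinant law for the empirical growth constant of arctangent loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

The curvature of a population risk need not be a valid growth constant for its arctangent fit, however large the sample. We consider correctly specified regression in fixed dimension, with a fixed loss scale and bounded stationary ergodic features. The errors have a regular symmetric unimodal density and are either independent of the features or enter a recurrence driven by a random continuous input. Let $J\succ0$ be the population Hessian, and let $\mu>0$ lie below the population growth constant on the coefficient box. We prove that the summed loss rises from its global minimizer by at least $N\mu\|\theta-\widehat\theta\|^2/2$ throughout the box with limiting probability $\det(I-\mu J^{-1})$. On shrinking neighborhoods of radius much larger than $1/N$, the best $\mu$ converges in law to $\min_j\lambda_jU_j$, where the $\lambda_j$ are the eigenvalues of $J$ and the $U_j$ are independent uniform variables. An additive allowance $s_N$ restores the inequality with probability tending to one if and only if $Ns_N\to\infty$.

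**Keywords.** Robust identification, Quadratic growth, Error bounds, Arctangent loss, Least absolute deviations, Limit distribution.

**2010 Mathematics Subject Classification.** 62F12, 62J05, 90C26, 90C31.

## 1. Introduction

A certified objective gap locates a minimizer only when the criterion is known to grow away from it. Tola et al. [10] enclose the global minimum of a summed arctangent loss $F_N$ and convert the gap into a trajectory error under the hypothesis

$$F_N(\theta)-F_N(\widehat\theta)\ge \tfrac12N\mu\|\theta-\widehat\theta\|^2 .\tag{1.1}$$

This is their condition (7.5), with its constant written as $N\mu$. They establish positive population curvature and caution that it does not by itself yield (1.1). The stochastic inequality they prove instead is centered at the true parameter and loses a term of order one.

We determine how far this can be improved under the assumptions of Section 2. For $\mu$ below the population growth constant, Theorem 4.2 shows that (1.1) holds on the whole box with limiting probability $\det(I-\mu J^{-1})$. Thus no fixed positive $\mu$ is valid with probability tending to one, and when $J=\lambda I_q$ the constant $\lambda/2$ has limiting probability at most $2^{-q}$. The theorem also covers growth measured through a smooth forecast. Theorems 5.1 and 5.3 identify $1/N$ as the exact order of the additive loss needed to recover the population constant. The results apply to the stationary contracting recurrence of [10] with fixed scale and weights.

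For smooth losses, convergence of empirical Hessians transfers local curvature to the sample [7]. For losses with a cusp, the classical expansions [5, 6] have an $o_{\mathbb P}(1)$ remainder, which is too coarse to decide (1.1). Quadratic growth is generic under linear perturbation of semialgebraic problems [4], but that result gives no distribution for its constant. The closest recent work, by Wang, Díaz and Jiang [11], bounds from below the probability of spurious minima near population saddles in robust phase retrieval. The failure studied here occurs at a nondegenerate global minimum, and its probability is found exactly. We know of no earlier limit law for this growth constant.

The proof borrows the contact-set map of the Alexandrov–Bakelman–Pucci estimate [2], and its use of random tilts is related to winner-gap bounds in smoothed analysis [1]. The scalar law resembles Daniels' theorem for the uniform empirical distribution function [3]. The additional observation is that cellwise concavity turns the contact-set inequality into an identity.

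## 2. Regression problem and growth constants

2.1. **Loss and observations.** Let $y_i=X_i^{\mathsf T}\theta^0+e_i$, with $X_i\in\mathbb R^q$ and $q$ fixed. The compact box $B$ contains $\theta^0$ in its interior, and we translate so that $\theta^0=0$. The criterion is

$$F_N(\theta)=\sum_{i=1}^Nv_i\,\phi(|e_i-X_i^{\mathsf T}\theta|).$$

The fixed function $\phi\in C^2[0,\infty)$ has $\phi(0)=0$ and $\phi'>0$. Its second derivative is bounded, uniformly continuous, and negative on $(0,\infty)$. This includes $\arctan(u/a)$ and the inverse-power losses of [10].

Write $M[u]=u^{\mathsf T}Mu$, $T_\tau=[-\tau,\tau]^q$, and $|E|$ for the volume of a set. Constants $C$ may change between lines. We assume the following throughout.

**(A1)** The sequence $(X_i,v_i,e_i)$ is stationary and ergodic, $X_i$ is bounded, $0\le v_i\le1$, and $\Sigma=\mathbb E[vXX^{\mathsf T}]\succ0$. The error $e_i$ is independent of $\mathcal F_{i-1}=\sigma(X_j,v_j,\ j\le i;\ e_j,\ j<i)$. Its density $g$ is bounded, even, nonincreasing on $[0,\infty)$, and continuous at zero.

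**(A2)** There are marks $b_i\in\{0,1\}$ such that $(X_i,v_i,e_i,b_i)$ is stationary and ergodic and $\mathbb E[bvXX^{\mathsf T}]\succ0$. Given $\mathcal G=\sigma(X_i,v_i,b_i,(1-b_i)e_i:i\ge1)$, the errors with $b_i=1$ are iid with a fixed density $g_*$. This density has compact support in $(0,\infty)$, and $\sqrt{g_*}$ is Lipschitz on $\mathbb R$.

The marks are auxiliary variables, obtained by splitting a density as in [8].

**Lemma 2.1** (Two sampling schemes). *Under (A1), assumption (A2) holds in each of the following cases.*

*(i) The errors are independent of the whole sequence $(X_i,v_i)$.*

*(ii) The observations follow $Y_i=u_i+X_i^{\mathsf T}\theta^0+e_i$ and $y_i=Y_i-u_i$. Here $(u_i)$ and $(e_i)$ are mutually independent iid sequences, $u_i$ has a density bounded away from zero on some interval, and $(X_i,v_i)$ is a fixed function of the past sums $w_j=u_j+e_j$, $j<i$.*

*Proof.* In case (i), choose $g_*$ and $\kappa>0$ with $\kappa g_*\le g$. Using independent randomization, mark observation $i$ with probability $\kappa g_*(e_i)/g(e_i)$.

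In case (ii), the density $f$ of $(w_i,e_i)$ is bounded away from zero on a rectangle $I_1\times I_2$ with $I_2\subset(0,\infty)$. Choose $\kappa \mathbf 1_{I_1}(w)g_*(e)\le f(w,e)$, and mark with probability equal to the ratio of the two sides. Given all $w_j$, all marks and all unmarked errors, the marked errors are iid with density $g_*$. The features and weights are determined by the $w_j$.

In both cases, adjoining iid randomization preserves ergodicity. Also $b_i$ is independent of $(X_i,v_i)$, so $\mathbb E[bvXX^{\mathsf T}]=\mathbb E[b]\Sigma$. □

The stationary version of the recurrence (6.8) in [10], with fixed scale and weight parameters, falls under (ii). Contraction expresses its state as a bounded function of the past $w_j$, and positivity of $\Sigma$ is proved in [10, Proposition 6.4].

2.2. **Population curvature.** Put $c=\phi'(0)$, $\psi(r)=\operatorname{sign}(r)\phi'(|r|)$, and $\chi(r)=\phi(|r|)-c|r|$. Then $\chi\in C^2(\mathbb R)$ and $\chi''(r)=\phi''(|r|)$. As in [6], write

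$$d(e,t)=|e-t|-|e|+t\operatorname{sign}(e).$$

This is convex in $t$. For $e\ne0$ it equals $2|e-t|$ if $e$ lies between $0$ and $t$, and it vanishes otherwise. We have

$$\phi(|e-t|)-\phi(|e|)=-\psi(e)t+c\,d(e,t)+\{\chi(e-t)-\chi(e)+\chi'(e)t\}.\tag{2.1}$$

Define

$$R(\theta)=\mathbb E[F_1(\theta)-F_1(0)],\quad J_+=2cg(0)\Sigma,\quad K=\mathbb E[\phi''(|e|)]\Sigma\prec0,\quad J=J_++K.$$

**Lemma 2.2** (Population growth). *One has $J\succ0$, $R(\theta)=\frac12J[\theta]+o(\|\theta\|^2)$, and $R(\theta)\ge c_0\|\theta\|^2$ on $B$ for some $c_0>0$.*

*Proof.* The expansion follows from (2.1), symmetry, and $\mathbb E\,d(e,t)\sim g(0)t^2$. Since $\int_{\mathbb R}|\chi''|\le2c$, and $g\le g(0)$ with strict inequality on a set of positive measure, $J\succ0$.

For $t>0$, the derivative of the even function $\mathbb E[\phi(|e-t|)-\phi(|e|)]$ is

$$\int_0^\infty\phi'(u)\{g(t-u)-g(t+u)\}\,\mathrm du.$$

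The term in braces is nonnegative and has integral $\mathbb P(|e|<t)>0$. Hence $R>0$ away from zero, and compactness completes the proof. □

2.3. **Growth through an output map.** Let $\Xi$ be a $C^1$ map from a neighborhood of $B$ into a Euclidean space, with $S=D\Xi(0)\ne0$. The identity map gives (1.1), while a terminal state of the fitted dynamics gives a forecast bound.

Let $\mathcal E_N(\mu,s)$ be the event that every minimizer $\widehat\theta$ of $F_N$ on $B$ satisfies

$$F_N(\theta)-F_N(\widehat\theta)\ge\tfrac12N\mu\|\Xi(\theta)-\Xi(\widehat\theta)\|^2-s\qquad(\theta\in B).\tag{2.2}$$

The empirical growth constant $\mu_N$ is the supremum of the $\mu$ for which $\mathcal E_N(\mu,0)$ occurs. The population constant $\mu_\infty$ is the largest $\mu$ such that $R(\theta)\ge\frac\mu2\|\Xi(\theta)-\Xi(0)\|^2$ on $B$.

Let $\sigma_1\ge\dots\ge\sigma_k>0$ be the nonzero eigenvalues of $SJ^{-1}S^{\mathsf T}$. Lemma 2.2 gives $0<\mu_\infty\le1/\sigma_1$, and $\mu_\infty\to1/\sigma_1$ as the box shrinks to zero.

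## 3. Local expansion and random tilts

3.1. **Approximation at every scale.** By (2.1), the rescaled criterion is

$$G_N(h):=F_N(h/\sqrt N)-F_N(0)=-Z_N^{\mathsf T}h+D_N(h)+Q_N(h),$$

where

$$Z_N=\frac1{\sqrt N}\sum_iv_i\psi(e_i)X_i,\qquad D_N(h)=c\sum_iv_i\,d\Big(e_i,\frac{X_i^{\mathsf T}h}{\sqrt N}\Big),$$

and $\nabla^2Q_N(h)=N^{-1}\sum_iv_i\chi''(e_i-X_i^{\mathsf T}h/\sqrt N)X_iX_i^{\mathsf T}$. The summands of $Z_N$ are martingale differences, so $Z_N$ is bounded in $L^2$. Put $z_N=J^{-1}Z_N$. Gradients at cusps are computed with $\operatorname{sign}(0)=0$.

**Lemma 3.1** (Regular points). *For every $\delta>0$ there are $r_\delta,C_\delta>0$ with the following property. Uniformly in $\|x\|\le r_\delta\sqrt N$ and $0<\omega\le1$, the inequality*

$$\big|G_N(x+u)-G_N(x)-\nabla G_N(x)^{\mathsf T}u-\tfrac12J[u]\big|\le\delta(\omega^2+\|u\|^2)\tag{3.1}$$

*holds for all $\|u\|\le r_\delta\sqrt N$, except with probability $C_\delta/(\omega\sqrt N)+o(1)$.*

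*Proof.* For small $r_\delta$, uniform continuity and the ergodic theorem place $\nabla^2Q_N$ within $\delta$ of $K$ on the ball of radius $2r_\delta\sqrt N$, with probability tending to one. This uses at most half of the allowance in (3.1).

It remains to compare $\frac12J_+[u]$ with the convex function

$$D_x(u)=c\sum_iv_i\,d\big(e_i-X_i^{\mathsf T}x/\sqrt N,\ X_i^{\mathsf T}u/\sqrt N\big).$$

Pointwise convergence of finite convex functions on a dense subset of an open convex set implies locally uniform convergence [9, Theorem 10.8]. Arguing by contradiction, there are therefore $\delta'>0$ and a finite set $\mathcal N\subset\{\|u\|<2\}$ with this property: a convex function within $\delta'$ of $\frac12J_+[\cdot]$ on $\mathcal N$ is within $\delta/8$ of it on the unit ball.

The variable $d(e_i-m,t)$ has second moment at most $C|t|^3$, and mean $(g(0)+o(1))t^2$ as $m,t\to0$. Thus $D_x(u)$ is its compensator for $(\mathcal F_i)$ plus a martingale of variance at most $C\|u\|^3/\sqrt N$. Reduce $r_\delta$ if necessary. On one event of probability $1-o(1)$, the compensator is then within $\delta'\|u\|^2/8$ of $\frac12J_+[u]$ for all $\|x\|\le r_\delta\sqrt N$ and $\|u\|\le4r_\delta\sqrt N$.

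Apply the finite-set property to $\lambda^{-2}D_x(\lambda\,\cdot)$ for $\lambda=2^j\omega\le2r_\delta\sqrt N$, $j\ge0$. Chebyshev's inequality bounds the failure probability at scale $\lambda$ by $C/(\lambda\sqrt N)$. Summing over $j$ gives the stated probability. When no scale fails, the error is at most $(\delta/8)\max\{\omega^2,4\|u\|^2\}$. □

If a convex function is uniformly within $\eta$ of a fixed quadratic, its subgradients at distance at least $\sqrt\eta$ from the boundary are within $C\sqrt\eta$ of the quadratic's gradient. This follows by comparing difference quotients of step $\sqrt\eta$. Apply it to $D_N$, and use Lemma 3.1 with $x=0$ and $\omega=1$. On every fixed cube, uniformly and in probability,

$$G_N(h)-\tfrac12J[h-z_N]+\tfrac12J[z_N]\to0,\quad\nabla G_N(h)-J(h-z_N)\to0,\quad\nabla^2Q_N(h)\to K.\tag{3.2}$$

3.2. **Reduction to a fixed cube.** Let $M$ be symmetric. A continuous function $G$ on a cube $W$ has *$(M,s)$-growth* if each of its minimizers $x$ satisfies $G(h)-G(x)\ge\frac12M[h-x]-s$ for all $h\in W$.

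**Lemma 3.2** (Localization). *Let $0<\mu<\mu_\infty$, $M=\mu S^{\mathsf T}S$ and $\beta>0$. There is a cube $W$ such that, for each $\epsilon>0$ and large $N$, the following holds with probability at least $1-\beta$. One has $z_N+J^{-1}T_2\subset W$, and for all $s\ge0$,*

$$G_N|_W\text{ has }(M+\epsilon I,s)\text{-growth}\ \Longrightarrow\ \mathcal E_N(\mu,s)\ \Longrightarrow\ G_N|_W\text{ has }(M-\epsilon I,s)\text{-growth}.$$

*Proof.* The ergodic theorem and a common Lipschitz bound give $N^{-1}\{F_N-F_N(0)\}\to R$ uniformly on $B$. Use this away from zero and Lemmas 2.2 and 3.1 near zero. For every $\delta>0$, with probability tending to one,

$$G_N(h)\ge NR(h/\sqrt N)-\|Z_N\|\|h\|-\delta(1+\|h\|^2)\qquad(h\in\sqrt NB).$$

Every rescaled minimizer $\widehat h$ has $G_N(\widehat h)\le0$. Hence $Z_N$ and all such $\widehat h$ are bounded by a constant depending on $\beta$, with probability at least $1-\beta$.

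The maps $\Xi_N(h)=\sqrt N\{\Xi(h/\sqrt N)-\Xi(0)\}$ have a common Lipschitz constant, and

$$NR(h/\sqrt N)-\tfrac\mu2\|\Xi_N(h)\|^2\ge(1-\mu/\mu_\infty)c_0\|h\|^2.$$

Taking $\delta$ small gives

$$G_N(h)-G_N(\widehat h)-\tfrac\mu2\|\Xi_N(h)-\Xi_N(\widehat h)\|^2\ge c_1\|h\|^2-C(1+\|h\|),\qquad c_1>0.$$

Choose $W$ to contain all $\widehat h$ and $z_N+J^{-1}T_2$, and so that the right side is positive outside $W$. Inside $W$, one has $\Xi_N(h)-\Xi_N(x)=S(h-x)+o(1)\|h-x\|$ uniformly. Both implications follow. □

3.3. **Tilting by the marked errors.** Put $A=\mathbb E[bv\phi''(|e|)XX^{\mathsf T}]\prec0$. Define $G_N^t$, up to an additive constant, by replacing $e_i$ with $e_i+b_iX_i^{\mathsf T}A^{-1}t/\sqrt N$ and holding the features and weights fixed.

The hyperplanes $X_i^{\mathsf T}h=\sqrt Ne_i$ divide $W$ into polytopes, called cells. Let $\mathcal V$ be their finite set of vertices. For large $N$, no marked hyperplane meets $W$, even after a shift with $t\in T_2$. Thus all these $G_N^t$ are concave on the same cells and have a minimizer in $\mathcal V$, as in [10, Theorem 4.1].

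**Lemma 3.3** (Transfer to tilts). *Let $0<\tau\le1$. For every Borel property $\mathcal P$ of continuous functions on $W$ that is unaffected by additive constants,*

$$\left|\mathbb P(G_N\in\mathcal P)-\mathbb E\frac{|\{t\in T_\tau:G_N^t\in\mathcal P\}|}{|T_\tau|}\right|\le C_0\tau,\tag{3.3}$$

*where $C_0$ does not depend on $N$, $W$ or $\tau$.*

*There are also numbers $\eta_N\to0$ and random $C^1$ maps $p_x:T_2\to\mathbb R^q$ such that, with probability tending to one, for all $x,h\in W$ and $t\in T_2$,*

$$\big|G_N^t(h)-G_N^t(x)-\{G_N(h)-G_N(x)-p_x(t)^{\mathsf T}(h-x)\}\big|\le\eta_N\|h-x\|^2,\tag{3.4}$$

$$p_x(0)=0,\qquad\|Dp_x(t)-I\|\le\eta_N,\qquad\|p_x(t)-p_h(t)\|\le\eta_N\|x-h\|.\tag{3.5}$$

*Proof.* The assumptions on $g_*$ give $\int\{\sqrt{g_*(e-s)}-\sqrt{g_*(e)}\}^2\,\mathrm de\le Cs^2$. Squared Hellinger distance is subadditive over products. Given $\mathcal G$, the shifted and original marked errors therefore have squared Hellinger distance at most $C\|t\|^2$, and total variation distance at most $C\|t\|$. Averaging over $t$ proves (3.3).

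Let $\Psi(h)=\sum_ib_iv_i\phi(|e_i-X_i^{\mathsf T}h/\sqrt N|)$. On each bounded set it is eventually $C^2$, and $\nabla^2\Psi\to A$ uniformly there. Up to a constant,

$$G_N^t(h)-G_N(h)=\Psi(h-A^{-1}t)-\Psi(h).$$

Set $p_x(t)=\nabla\Psi(x)-\nabla\Psi(x-A^{-1}t)$. Taylor's theorem gives (3.4), and differentiation gives (3.5). □

By (3.5), $p_x$ is injective and has Jacobian $1+O(\eta_N)$. The contraction principle shows that $p_x(T_\tau)\supset T_{\tau-C\eta_N}$. Consequently, for every measurable $P\subset\mathbb R^q$,

$$(1-C\eta_N)|P\cap T_{\tau-C\eta_N}|\le|\{t\in T_\tau:p_x(t)\in P\}|\le(1+C\eta_N)|P\cap T_{\tau+C\eta_N}|.\tag{3.6}$$

In the proofs below, $\Omega_N$ is the event on which Lemma 3.2, (3.4) and (3.5) hold and the errors in (3.2) are at most $\eta_N$. We let $\eta_N$ decrease slowly enough that $\liminf\mathbb P(\Omega_N)\ge1-\beta$.

## 4. The determinant law

4.1. **A volume identity.** For a continuous $G$ on $W$, define

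$$P_M(x)=\{p:\ G(h)-G(x)-p^{\mathsf T}(h-x)\ge\tfrac12M[h-x]\text{ for all }h\in W\}.$$

**Proposition 4.1** (Volume of admissible tilts). *Let $-J\prec M\prec J$, and suppose $G-\frac12M[\cdot]$ is concave on each cell of a finite subdivision of $W$ into polytopes, with vertex set $\mathcal V$. Suppose that $G$ is within $\eta$ of $\frac12J[\,\cdot-z]$ plus a constant, and that $z+J^{-1}T_\tau\subset W$. Then, with $C=C(J,M)$,*

$$|T_{\tau-C\sqrt\eta}|\ \le\ \frac{\sum_{x\in\mathcal V}|P_M(x)\cap T_\tau|}{\det(I-J^{-1}M)}\ \le\ |T_{\tau+C\sqrt\eta}|.$$

*A cube of negative radius is interpreted as empty.*

*Proof.* Translate so that $z=0$, and put $H=G-\frac12M[\cdot]$. Let $\Gamma(x)$ be the set of $u$ for which $x$ minimizes $H(h)-u^{\mathsf T}h$ on $W$. Expanding the quadratic gives

$$P_M(x)=Mx+\Gamma(x).$$

By cellwise concavity, the sets $\Gamma(x)$, $x\in\mathcal V$, cover $\mathbb R^q$. Two of them intersect only within the hyperplane $u^{\mathsf T}(x-x')=H(x)-H(x')$. Since translations preserve volume, the sum in the statement is the volume of

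$$\mathcal U=\bigcup_{x\in\mathcal V}\{(P_M(x)\cap T_\tau)-Mx\}.$$

If $p\in P_M(x)\cap T_\tau$, testing its defining inequality at $h=J^{-1}p$ gives $(J+M)[x-J^{-1}p]\le4\eta$. Hence $p-Mx=(J-M)J^{-1}p+O(\sqrt\eta)$, and

$$\mathcal U\subset(J-M)J^{-1}T_{\tau+C\sqrt\eta}.$$

Conversely, let $u=(J-M)J^{-1}p'$ with $p'\in T_{\tau-C\sqrt\eta}$, and choose a vertex $x$ with $u\in\Gamma(x)$. Comparing $x$ with $J^{-1}p'$ gives $(J-M)[x-J^{-1}p']\le4\eta$. Thus $u+Mx=p'+O(\sqrt\eta)$ lies in $T_\tau$ when $C$ is large enough, so $u\in\mathcal U$. Taking volumes in the two inclusions finishes the proof. □

For a smooth function the contact points form a continuum, and the map $u\mapsto u+Mx$ can expand volume. Here it is a translation on each of finitely many pieces.

4.2. **Limit distribution.**

**Theorem 4.2** (Determinant law). *Under (A1) and (A2), for $0<\mu<\mu_\infty$,*

$$\mathbb P(\mu_N\ge\mu)\longrightarrow\det(I-\mu J^{-1}S^{\mathsf T}S)=\prod_{j=1}^k(1-\mu\sigma_j).$$

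*For $\mu>\mu_\infty$ the limit is zero. Consequently, with $U_j$ independent and uniform on $(0,1)$,*

$$\mu_N\ \Longrightarrow\ \min\{\mu_\infty,\ U_1/\sigma_1,\dots,U_k/\sigma_k\}.$$

*Proof.* Let $0<\mu<\mu_\infty$ and $M=\mu S^{\mathsf T}S\prec J$. Put $M_\pm=M\pm2\epsilon I$, with $\epsilon$ so small that $-J\prec M_\pm\prec J$ and $K-M_\pm\prec0$. On $\Omega_N$, for large $N$, both functions $G_N-\frac12M_\pm[\cdot]$ are concave on each cell. Proposition 4.1 therefore applies to $G_N$ with either matrix.

If $x\in\mathcal V$ and $p_x(t)\in P_{M_+}(x)$, then (3.4) gives

$$G_N^t(h)-G_N^t(x)\ge\tfrac12(M+\epsilon I)[h-x].$$

Thus $x$ is the unique minimizer of $G_N^t$, and these sets of $t$ are disjoint for different vertices. By (3.6) and Proposition 4.1, the fraction of $T_\tau$ with $(M+\epsilon I,0)$-growth is at least $\det(I-J^{-1}M_+)-o(1)$.

Conversely, suppose $G_N^t$ has $(M-\epsilon I,0)$-growth, and take a minimizing vertex $x$. Then (3.4) gives $p_x(t)\in P_{M_-}(x)$. The fraction of such $t$ is at most $\det(I-J^{-1}M_-)+o(1)$.

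Lemma 3.2 and (3.3) now place every limit point of $\mathbb P(\mu_N\ge\mu)$ in

$$\big[\det(I-J^{-1}M_+)-2\beta-C_0\tau,\ \ \det(I-J^{-1}M_-)+2\beta+C_0\tau\big].$$

Let $\epsilon,\beta,\tau\downarrow0$.

If $\mu>\mu_\infty$, some fixed $\theta\in B$ has $R(\theta)<\frac\mu2\|\Xi(\theta)-\Xi(0)\|^2$. The uniform law and consistency obtained in Lemma 3.2 show that (2.2) with $s=0$ fails at this point with probability tending to one. The two limits form the survival function of the stated minimum. □

Taking $\Xi$ to be the identity and $\mu\downarrow0$ also shows that the global minimizer is unique with probability tending to one.

## 5. The sharp additive allowance

5.1. **Sufficiency above the scale $1/N$.**

**Theorem 5.1** (Recovery of the population constant). *Under (A1) and (A2), let $0<\mu<\mu_\infty$ and let $s_N$ be deterministic. If $Ns_N\to\infty$, then $\mathbb P(\mathcal E_N(\mu,s_N))\to1$.*

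*Proof.* Put $M=\mu S^{\mathsf T}S$ and choose $\epsilon>0$ with $M+\epsilon I\prec J$. Take $\omega=\omega_N\to0$ with $\omega\sqrt N\to\infty$ and $\omega^2/s_N\to0$. Fix $\alpha\in(0,1)$ and a small $\delta>0$.

Call a point of $\omega\mathbb Z^q\cap W$ regular if it satisfies (3.1). By Lemma 3.1 and Markov's inequality, only $o_{\mathbb P}(\omega^{-q})$ of these points are not regular.

Work on $\Omega_N$, and take a regular $x\in z_N+J^{-1}T_{(1-\alpha)\tau}$. By (3.2), the set

$$P(x)=\nabla G_N(x)+JT_{(1-\alpha)\omega/2}$$

lies in $T_{(1-\alpha/2)\tau}$ for large $N$. Suppose $p_x(t)\in P(x)$, and write $p_x(t)=\nabla G_N(x)+J(y-x)$. Equations (3.1) and (3.4) give a constant $\gamma$ such that

$$\big|G_N^t(h)-\gamma-\tfrac12J[h-y]\big|\le C\delta(\omega^2+\|h-y\|^2)\qquad(h\in W).\tag{5.1}$$

Comparison with $y$ shows that every minimizer $\widehat x$ satisfies $\|\widehat x-y\|\le C\sqrt\delta\,\omega$. For small $\delta$, it therefore lies in the interior of $x+T_{\omega/2}$. The sets of $t$ belonging to different grid points are thus disjoint.

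Since $G_N^t(\widehat x)\le G_N^t(y)$ and $M+\epsilon I\prec J$, (5.1) also gives, for some $c_2>0$,

$$G_N^t(h)-G_N^t(\widehat x)-\tfrac12(M+\epsilon I)[h-\widehat x]\ge c_2\|h-y\|^2-C\omega\|h-y\|-C\omega^2\ge-C'\omega^2 .$$

For large $N$, each such $t$ therefore has $(M+\epsilon I,s_N)$-growth.

The number of eligible grid points is $(1+o_{\mathbb P}(1))(1-\alpha)^q|T_\tau|/(\omega^q\det J)$. By (3.6), each contributes a set of $t\in T_\tau$ of volume at least $(1-o(1))(1-\alpha)^q\omega^q\det J$. Lemma 3.2 and (3.3) yield

$$\liminf\mathbb P(\mathcal E_N(\mu,s_N))\ge(1-\alpha)^{2q}-2\beta-C_0\tau.$$

Let $\alpha,\beta,\tau\downarrow0$. □

5.2. **Empty cells and the lower bound.** Fix $L>0$. Call $x$ *empty* if no residual hyperplane meets the closed ball of radius $L/\sqrt N$ about $x$. Put $\Lambda=2Lg(0)\mathbb E\|X\|$.

**Lemma 5.2** (Density of empty points). *For every fixed cube $W'$, the volume of its empty points tends in probability to $e^{-\Lambda}|W'|$.*

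*Proof.* Observation $i$ meets the ball about $x$ when $|e_i-X_i^{\mathsf T}x/\sqrt N|\le L\|X_i\|/N$. Given $\mathcal F_{i-1}$, this has probability $\pi_i=(2g(0)+o(1))L\|X_i\|/N$. The product

$$\prod_{i\le N}\frac{\mathbf 1\{i\text{ misses the ball}\}}{1-\pi_i}$$

has mean one. The factor $\prod_i(1-\pi_i)^{-1}$ is bounded and tends to $e^\Lambda$ in probability. Hence $\mathbb P(x\text{ is empty})\to e^{-\Lambda}$.

By Fubini's theorem, almost every pair $(x,x')$ satisfies $\mathbb P(X\ne0,\ X^{\mathsf T}(x-x')=0)=0$. The two intervals for $e_i$ overlap only if $|X_i^{\mathsf T}(x-x')|\le2L\|X_i\|/\sqrt N$. For such a pair, overlaps contribute $o(1)$ in expectation to the sum of conditional hitting probabilities. The same product argument gives $\mathbb P(x,x'\text{ are empty})\to e^{-2\Lambda}$.

Integrating over $W'$ and $W'\times W'$ gives the required mean and a vanishing variance. □

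**Theorem 5.3** (Failure at the scale $1/N$). *Under (A1) and (A2), suppose $S$ has rank $q$. For every $\mu>0$ and $0<s_*<\infty$,*

$$\limsup_{N\to\infty}\mathbb P(\mathcal E_N(\mu,s_*/N))<1.$$

*Thus, for $0<\mu<\mu_\infty$ and deterministic $s_N\ge0$, one has $\mathbb P(\mathcal E_N(\mu,s_N))\to1$ if and only if $Ns_N\to\infty$.*

*Proof.* We may decrease $\mu$ so that $\mu<\mu_\infty$. Choose $\epsilon,m>0$ with $\mu S^{\mathsf T}S-\epsilon I\succeq mI$, and set $L^2=32s_*/m$. Work on $\Omega_N$. Call $t\in T_\tau$ good if $G_N^t$ has $(mI,s_*/N)$-growth, and bad otherwise. We show that the bad fraction is bounded below independently of $\beta$ and $\tau$.

*Many points are empty.* Let $E$ be the set of empty points in $z_N+J^{-1}T_{\tau/4}$. Partition $W$ into finitely many cubes, so small that every such translate in $W$ contains cubes filling at least half its volume. By Lemma 5.2, outside an event of probability $o(1)$,

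$$|E|\ge\frac{e^{-\Lambda}}{3\cdot4^q\det J}\,|T_\tau|.\tag{5.2}$$

*An empty point determines a tilt with distant minimizers.* For $x\in E$, choose a subgradient $p^*$ at $x$ of the convex envelope of $G_N|_W$. Cellwise concavity expresses $x$ as a convex combination of vertices $x_j$, each minimizing $G_N(h)-p^{*\mathsf T}h$. A vertex lies on a residual hyperplane or on $\partial W$, so $\|x_j-x\|>L/\sqrt N$.

The envelope is within $\eta_N$ of the convex quadratic in (3.2). Hence $p^*=J(x-z_N)+o(1)$, and $t^*(x)=p_x^{-1}(p^*)$ lies in $T_{\tau/2}$ for large $N$.

Let $t$ be good, let $\widehat x(t)$ minimize $G_N^t$, and put $\Delta=\max_j\|x_j-\widehat x(t)\|$. Convexity gives $\|x-\widehat x(t)\|\le\Delta$, so $\Delta\ge L/(2\sqrt N)$. At an index $j$ attaining the maximum, (3.4) and (3.5) give

$$\begin{aligned}\frac m2\Delta^2-\frac{s_*}N&\le G_N^t(x_j)-G_N^t(\widehat x)\\&\le\|p^*-p_{\widehat x}(t)\|\,\Delta+\eta_N\Delta^2\ \le\ 2\|t-t^*(x)\|\Delta+2\eta_N\Delta^2 .\end{aligned}$$

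The choice of $L$ ensures $s_*/N\le m\Delta^2/8$. Once $2\eta_N\le m/8$, we obtain

$$\max\Big\{\|x-\widehat x(t)\|,\ \frac L{2\sqrt N}\Big\}\le\frac8m\|t-t^*(x)\|\qquad(x\in E,\ t\text{ good}).\tag{5.3}$$

*Covering the empty points.* Let $\lambda(x)$ be the distance from $t^*(x)$ to the good set, taken as infinite if that set is empty. If some $\lambda(x)\ge\tau/2$, then $T_\tau$ contains a bad open ball of radius $\tau/2$, which is a fixed fraction of $T_\tau$.

Otherwise, all open balls with center $t^*(x)$ and radius $\lambda(x)$ are bad subsets of $T_\tau$. By (5.3), their radii have a positive lower bound. Vitali's covering lemma gives a finite disjoint subfamily, with centers $t_l$ and radii $\lambda_l$, whose fivefold enlargements contain every $t^*(x)$.

Choose a good $t_l'$ within $2\lambda_l$ of $t_l$. By (5.3), the balls with centers $\widehat x(t_l')$ and radii $56\lambda_l/m$ cover $E$. Therefore

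$$|E|\le(56/m)^q\,|\{t\in T_\tau:t\text{ is bad}\}|.$$

With (5.2), both cases give a bad fraction at least $c_*>0$, where $c_*$ depends only on $q,m,J,\Lambda$. Lemma 3.2 and (3.3) give

$$\liminf\mathbb P\big(\mathcal E_N(\mu,s_*/N)^c\big)\ge(1-\beta)c_*-\beta-C_0\tau,$$

which is positive for small $\beta$ and $\tau$. If $Ns_N\not\to\infty$, apply this bound along a subsequence on which $Ns_N$ is bounded. Theorem 5.1 supplies the other direction. □

## 6. Consequences for trajectory-error budgets

6.1. **Smaller regions and scalar forecasts.** Theorem 7.3 of [10] permits (1.1) to be imposed on a smaller region containing the returned fit. Shrinking the region removes the truncation at $\mu_\infty$, but the random loss persists at every radius much larger than $1/N$.

**Corollary 6.1** (Local law). *Let $r_N\to0$ and $Nr_N\to\infty$. Define $\mu_N^{\rm loc}$ as $\mu_N$, with $\theta$ restricted to $\|\theta-\widehat\theta\|\le r_N$. Under (A1) and (A2),*

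$$\mu_N^{\rm loc}\Longrightarrow\min_{j\le k}U_j/\sigma_j.$$

*For the identity map the limit is $\min_j\lambda_j(J)U_j$. For a scalar output, $(SJ^{-1}S^{\mathsf T})\mu_N^{\rm loc}$ is asymptotically uniform on $(0,1)$.*

*Proof.* Fix $0<\mu<1/\sigma_1$. Choose a box $B'\subset B$ about zero on which the population constant exceeds $\mu$. With probability tending to one, both boxes have the same unique minimizer, and its $r_N$-ball lies in $B'$.

For small $\epsilon>0$, the population constant on $B'$ of the output $\theta\mapsto(\Xi(\theta),\sqrt\epsilon\,\theta)$ also exceeds $\mu$. Apply Theorem 5.1 to this output with $s_N=N\mu\epsilon r_N^2/2$. With probability tending to one, (2.2) then holds for $\Xi$ with $s=0$ at every point of $B'$ outside the ball.

Thus $\mathbb P(\mu_N^{\rm loc}\ge\mu)$ has the limit given by Theorem 4.2 on $B'$. That limit tends to zero as $\mu\uparrow1/\sigma_1$, and monotonicity handles larger $\mu$. □

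6.2. **Admissible budgets.** The smallest $C$ for which every objective gap $\varepsilon$ on $B$ guarantees an output error at most $C\sqrt{2\varepsilon/N}$ is $\mu_N^{-1/2}$. For $0<\mu<\mu_\infty$, Theorem 4.2 gives

$$1-\mu\operatorname{tr}(SJ^{-1}S^{\mathsf T})\le\lim\mathbb P(\mu_N\ge\mu)\le\exp\{-\mu\operatorname{tr}(SJ^{-1}S^{\mathsf T})\}.$$

A fixed constant that makes (1.1) valid on $B$ with limiting probability $1-\alpha$ is therefore at most $-\log(1-\alpha)/\operatorname{tr}J^{-1}$. When $J=\lambda I_q$ and $\alpha$ is small, this is about $\alpha\lambda/q$.

Theorem 5.1 gives a budget without this loss. For any $0<\mu<\mu_\infty$ and $Ns_N\to\infty$, with probability tending to one, every $\theta\in B$ satisfies

$$\|\Xi(\theta)-\Xi(\widehat\theta)\|\le\sqrt{\frac{2\{F_N(\theta)-F_N(\widehat\theta)+s_N\}}{N\mu}}.$$

For the identity map, this can replace the term $\sqrt{2\varepsilon_{\rm opt}/\mu}$ in [10, (7.6)], and Theorem 5.3 shows that the condition on $s_N$ cannot be weakened. The statement is probabilistic and does not certify an individual dataset.

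6.3. **Absolute deviations.** The same behavior occurs for a convex loss with a cusp.

**Proposition 6.2** (Convex case). *Let $\phi(u)=u$ and $v_i=1$. Suppose the pairs $(X_i,e_i)$ are iid and satisfy (A1), and the law of $X_i$ dominates a positive multiple of Lebesgue measure on a ball. If $S$ has rank $q$, then Theorems 4.2, 5.1 and 5.3 and Corollary 6.1 hold without (A2), with $J=2g(0)\mathbb E[XX^{\mathsf T}]$.*

*Proof.* Now $Q_N=K=0$, and $J\succ0$ is immediate. The condition $K-M_\pm\prec0$ holds for small $\epsilon$ because $M\succ0$. Only the construction in Lemma 3.3 must be replaced.

Split the law of $X_i$ as in Lemma 2.1, marking only observations whose errors lie in a fixed compact subinterval of $(0,\infty)$ of positive probability. Given all errors, marks and unmarked rows, the marked rows are then iid with a compactly supported density having a Lipschitz square root.

Let $n$ be the number of marks, so that $n/N$ tends to a positive constant. Shift each marked row by $\sqrt N\,t/n$. The marked residuals stay positive on $W$ for large $N$, so $G_N^t(h)=G_N(h)-t^{\mathsf T}h$. The squared Hellinger distance is at most $C\|t\|^2N/n$.

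Lemma 3.3 therefore holds with $p_x(t)=t$ and an additional $o(1)$ in (3.3). The remaining proofs are unchanged. □

Some condition on the design is needed for absolute deviations: the sample median with even $N$ has a flat minimum and growth constant zero. For arctangent loss, Lemma 2.1 allows intercepts and discrete features.

## 7. Conclusion

Under the stated sampling assumptions, the growth constant needed to turn an arctangent objective gap into a trajectory error remains random in the limit. Below the population constant, its survival function is a determinant that depends only on the population Hessian and the output sensitivity. An additive allowance recovers every constant below the population value, and for coefficient error it does so exactly when the allowance is much larger than $1/N$.

The results concern fixed dimension, fixed scale and a correctly specified affine model, and they give no rate of convergence. Necessity of the allowance is proved only for outputs whose derivative has full column rank.
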